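# On the Limits of Spikiness in Low-rank Trace Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for low-rank trace regression contain a term that depends on the spikiness of the parameter matrix and persists without noise. We determine when this term is necessary, for every sampling distribution with a Gaussian right factor. This family includes multi-task learning, Gaussian ensembles and factored measurements. To each matrix $B$ we attach a deterministic quantity, its *hidden energy*, which in multi-task learning is the value of a semidefinite program. We prove that it is the minimax risk over the matrices dominated by $B$, up to universal constants in the risk and the sample size. Next, for a class of designs that includes multi-task learning, we give a polynomial-time estimator that attains it without knowing $B$, its rank or the noise level. Spikiness enters only as a logarithmic factor in the sample size. Finally, for multi-task learning, we obtain the minimax rate under every symmetric notion of row spikiness and the sample size needed to recover each matrix exactly. We also construct matrices on which trace-norm regularization pays the full spikiness term for every penalty, although that term is avoidable.

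## 1 Introduction

In trace regression, a matrix $B^\star\in\mathbb R^{d_r\times d}$ is estimated from
$$Y_i=\langle X_i,B^\star\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the $X_i$ are drawn independently from a distribution $\Pi$ and the noise has variance $\sigma^2$. Hamidi and Bayati (2022) assume that $\mathfrak N(B^\star)\le b$ for a *spikiness norm* $\mathfrak N$ adapted to $\Pi$. They analyze a family of estimators that includes the solutions of
$$\min_{\mathfrak N(B)\le b}\ \frac1n\sum_{i=1}^n\big(Y_i-\langle X_i,B\rangle\big)^2+\lambda\|B\|_*.\tag{2}$$
For $d\times d$ matrices of rank $r$, in each of their four examples, they prove
$$\|\widehat B-B^\star\|_F^2\lesssim(\sigma^2\vee b^2)\,\frac{rd\log d}{n}.\tag{3}$$
They ask whether their general upper bound has a general converse.

The difficulty is the term in $b$. The standard lower bounds (Candès and Plan, 2011; Rohde and Tsybakov, 2011; Koltchinskii et al., 2011) vanish with the noise. So do local bounds built on Kullback–Leibler divergences, such as that of Lee et al. (2025). The term in $b$ is necessary for completing bounded matrices (McRae and Davenport, 2021), but it is absent for Gaussian ensembles. A general converse must therefore separate designs that have the same second moments.

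We give such a converse for all designs of the form $X=AZ$, where $Z$ is a standard Gaussian matrix and $A$ is an independent matrix with an arbitrary law. Four cases illustrate this family.

- **Multi-task learning:** $A=\sqrt{d_r}\,e_j$, with $j$ uniform.
- **Gaussian ensembles:** $A=I$.
- **Factored measurements:** $A$ is a standard Gaussian vector.
- **Tasks with side information:** $A$ is a vector of task features, which may be discrete or heavy-tailed.

The first three are among the examples of Hamidi and Bayati. Their fourth, matrix completion, is not of this form, and we make no claim about it.

**Contributions.**

(i) We define the hidden energy $\rho_n(B)$. We prove that no estimator has squared error below $\rho_{100n}(B)/20$ throughout the convex hull of the right rotations of $B$, and that this is sharp up to constants. Both statements cover every rank and every $\sigma\ge0$.

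Gaussian priors are a classical route to such bounds. Pathak et al. (2024) use them to express minimax risks over ellipsoids through the expected inverse of a random matrix. Our task is to evaluate such an inverse without logarithmic losses, including when the noise vanishes. Ashton and Sollich (2012) derived related self-consistent approximations for multi-task Gaussian processes, without error bounds.

(ii) When $A$ takes finitely many values, each sampled often enough, and $d_r\le d$, one polynomial-time estimator attains the bound for all matrices. It loses a factor $\log(2+b/\sigma)$ in the sample size.

Earlier guarantees for low-rank multi-task learning assume well-spread, well-conditioned tasks (Tripuraneni et al., 2021; Thekumparampil et al., 2021; Nayer and Vaswani, 2023) or retain a term in $b$ (Boursier et al., 2022). Our estimator borrows two ideas from matrix completion: reweighting rows (Chen et al., 2015) and repeating a spectral step on fresh residuals (Kelner et al., 2023).

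(iii) For multi-task learning, we show that (3) is minimax after deleting $\log d$, and we find the rate for every other symmetric norm of the rows. We then show that (2) can be far from optimal on individual matrices. Lastly, we determine the sample size for exact recovery of each matrix. Under incoherence it is $O(rd+d\log d)$, which confirms and sharpens the $rd\log d$ anticipated by Hamidi and Bayati.

**Organization of the paper.** Section 2 sets up the problem. Section 3 contains the lower bound and Section 4 the adaptive estimator. Sections 5 and 6 treat noisy and exact recovery. Auxiliary lemmas and the proof of sharpness are in Appendices A and B.

## 2 Notation and Problem Formulation

We write $B_j$ for the $j$-th row of $B$ and $s_i(B)$ for its singular values. The diagonal part of $M$ is $\operatorname{Diag}(M)$. For matrices $U,V$ of equal size, $U\otimes V$ is the operator $W\mapsto\langle V,W\rangle U$. The letters $c,C,C_0,C_1$ denote positive universal constants.

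**Problem 2.1.** In (1), let $X_i=A_iZ_i$. The $A_i\in\mathbb R^{d_r\times k}$ are copies of a random matrix $A$, the $Z_i\in\mathbb R^{k\times d}$ have i.i.d. $N(0,1)$ entries, and $\varepsilon_i\sim N(0,\sigma^2)$ with $\sigma\ge0$. All these variables are independent. Set $\Gamma=AA^\top$ and assume $\mathbb E\Gamma=I$. Estimate $B^\star$ from $(A_i,X_i,Y_i)_{i\le n}$.

The normalization makes the Frobenius and $L^2(\Pi)$ norms equal. Any invertible $\mathbb E\Gamma$ reduces to this case by a change of variables, with errors measured in $L^2(\Pi)$.

For a set $\mathcal S$ of matrices, let $\mathcal R_n(\mathcal S)$ be the infimum of all $x$ for which some estimator satisfies $\mathbb P(\|\widehat B-B^\star\|_F^2\le x)\ge0.9$ for every $B^\star\in\mathcal S$. The local class of $B$ is
$$\mathcal O(B)=\{B':B'B'^\top\preceq BB^\top\}=\{BK:\|K\|_{op}\le1\}.$$
It is the convex hull of the matrices $BO$ with $O$ orthogonal.

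A norm is *right-invariant* if $\mathfrak N(BO)=\mathfrak N(B)$ for all orthogonal $O$. In Problem 2.1, every Orlicz norm of $\langle X,B\rangle$ has this property. For such a norm, members of $\mathcal O(B)$ have no larger rank or spikiness than $B$.

## 3 Hidden Energy and Corresponding Lower Bounds

### 3.1 A general notion of hidden energy

**Definition 3.1.** A matrix $M=RR^\top$ is *$n$-hidden*, for a real $n>0$, if
$$n\,\mathbb E\left[\frac{R^\top\Gamma R}{\sigma^2+\langle\Gamma,M\rangle}\right]\preceq d\,I,\tag{4}$$
where $0/0=0$. The *hidden energy* of $B$ is
$$\rho_n(B)=\sup\{\operatorname{tr}M:\ 0\preceq M\preceq BB^\top,\ M\text{ is $n$-hidden}\}.$$

Condition (4) does not depend on the choice of $R$. It is preserved when $n$ decreases or $M$ is multiplied by a number in $[0,1]$. Thus $\rho_n(B)$ is nonincreasing in $n$, and it is nondecreasing in $BB^\top$.

For multi-task learning with $d_r=d$, condition (4) is equivalent to the linear matrix inequality
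$$M\preceq\frac dn\big(\sigma^2I+d\operatorname{Diag}(M)\big).\tag{5}$$

#### 3.1.1 Intuition for the definition

Suppose that the unlearned part $\Delta$ of $B^\star$ has $\Delta\Delta^\top=M$. Given $A$, a residual has variance $\sigma^2+\langle\Gamma,M\rangle$. The sample therefore carries information of about $n\mathbb E[\Gamma/(\sigma^2+\langle\Gamma,M\rangle)]$ on each column of $\Delta$. A typical column has covariance $M/d$, and (4) says that this information is too small to reduce it appreciably.

The unlearned part thus acts as its own noise. This is why $\rho_n$ can be positive at $\sigma=0$.

### 3.2 The lower bound and its sharpness

**Theorem 3.2.** For every $B$, every $n$ and every estimator, there is $B^\star\in\mathcal O(B)$ such that
$$\|\widehat B-B^\star\|_F^2\ge\rho_{100n}(B)/20$$
with probability at least $1-Ce^{-cd}$.

The proof reveals the observations one at a time. As long as little has been learned in every row direction, the next response has a large conditional variance, and so it teaches little.

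*Proof.* We may assume that $d\ge16$ and $\rho_{100n}(B)>0$. Take a feasible $M$ with $\operatorname{tr}M\ge0.9\rho_{100n}(B)$. Write $M/9=RR^\top$, where $R$ has $q=\operatorname{rank}M\le d$ columns.

Use the prior $B^\star=RG/\sqrt d$, with $G\in\mathbb R^{q\times d}$ standard Gaussian. With probability at least $1-e^{-d/2}$ we have $\|G\|_{op}\le3\sqrt d$, and then $B^\star\in\mathcal O(B)$.

*Step 1: the posterior.* Put $\varphi_t=R^\top X_t/\sqrt d$, so that $Y_t=\langle\varphi_t,G\rangle+\varepsilon_t$. After $t$ observations, $G$ has a Gaussian posterior whose covariance operator satisfies
$$\mathcal P_0=I,\qquad\mathcal P_t=\mathcal P_{t-1}-\psi_t\otimes\psi_t,\qquad\psi_t=\frac{\mathcal P_{t-1}\varphi_t}{\sqrt{\sigma^2+\langle\varphi_t,\mathcal P_{t-1}\varphi_t\rangle}}.$$
Here $\psi_t=0$ if the denominator vanishes. We always have $\|\psi_t\|_F\le1$.

Define the $q\times q$ matrix $Q_t=d^{-1}\sum_{s\le t}\psi_s\psi_s^\top$. For any matrix $F$ with $q$ rows, the posterior variances of the entries of $F^\top G/\sqrt d$ sum to
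$$\operatorname{tr}\big(F^\top(I-Q_t)F\big).\tag{6}$$

*Step 2: one observation.* Condition on the first $t-1$ observations and suppose that $Q_{t-1}\preceq I/4$. Condition also on $A_t$, and set
$$F=R^\top A_t,\qquad\tau^2=\sigma^2+\|F\|_F^2.$$
If $F=0$ then $\psi_t=0$, so assume $F\neq0$.

The variable $W=\langle\varphi_t,\mathcal P_{t-1}\varphi_t\rangle$ is a weighted sum of independent $\chi_1^2$ variables. By (6), its weights sum to at least $\frac34\|F\|_F^2$. Each weight is at most $\|F\|_F^2/d$. Lemma A.1 gives
$$\mathbb E(\sigma^2+W)^{-2}\le\min\{\sigma^{-4},\tfrac{32}9\|F\|_F^{-4}\}\le15\tau^{-4}.$$
By Cauchy–Schwarz and the Gaussian fourth moment, for every $U\in\mathbb R^{q\times d}$,
$$\mathbb E\big[\langle U,\psi_t\rangle^2\mid A_t\big]\le\frac{7\,\|F^\top(\mathcal P_{t-1}U)\|_F^2}{d\,\tau^2}.$$

Since $M/9$ is $100n$-hidden, $\mathbb E[FF^\top/\tau^2]\preceq\frac d{100n}I$. Averaging over $A_t$ gives $\mathbb E\langle U,\psi_t\rangle^2\le0.07\|U\|_F^2/n$. Taking $U=ue_l^\top$ and summing over $l\le d$, we obtain
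$$\mathbb E[\psi_t\psi_t^\top\mid\text{past}]\preceq\frac{0.07\,d}{n}I.\tag{7}$$

*Step 3: all observations.* Let
$$S=\sum_{t\le n}\psi_t\psi_t^\top\,\mathbb I(Q_{t-1}\preceq I/4).$$
For $0\preceq D\preceq I$ we have $e^D\preceq I+(e-1)D$. Applying the Golden–Thompson inequality and (7) at each step, as in Ahlswede and Winter (2002), gives
$$\mathbb E\operatorname{tr}e^S\le q\big(1+0.07(e-1)d/n\big)^n\le d\,e^{d/8}.$$
If $Q_n\not\preceq I/4$, then $\|S\|_{op}>d/4$, as one sees at the first time this inequality fails. Hence $Q_n\preceq I/4$ with probability at least $1-de^{-d/8}$.

*Step 4: the error.* On this event, (6) shows that the posterior covariance of $B^\star$ has trace
$$\mu\ge\tfrac34\|R\|_F^2=\operatorname{tr}M/12.$$
Its operator norm is at most $\|R\|_F^2/d\le4\mu/(3d)$. By Anderson's inequality, among balls of a given radius, the one centered at the posterior mean has the largest posterior mass. Lemma A.1 therefore gives
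$$\|\widehat B-B^\star\|_F^2\ge2\mu/3\ge\rho_{100n}(B)/20$$
with conditional probability at least $1-e^{-d/40}$.

Under the prior, this bound and $B^\star\in\mathcal O(B)$ hold together with probability at least $1-Ce^{-cd}$. So the bound holds with that probability for some $B^\star\in\mathcal O(B)$. ∎

The next result shows that only the constants can be improved.

**Theorem 3.3.** For every $B$ and $n$, we have $\mathcal R_n(\mathcal O(B))\le40\,\rho_{cn}(B)$.

The proof is in Appendix B. The estimator is the posterior mean for independent $N(0,BB^\top/d)$ columns. A fixed-point equation supplies a hidden matrix, and this matrix supplies weights under which the posterior precision concentrates.

**Corollary 3.4 (General lower bound).** Let $\mathfrak N$ be right-invariant and let $\mathcal S=\{B:\operatorname{rank}B\le r,\ \mathfrak N(B)\le b\}$. If $d\ge C$, then
$$\mathcal R_n(\mathcal S)\ge\frac1{20}\sup_{B\in\mathcal S}\rho_{100n}(B).$$

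*Proof.* For each $B\in\mathcal S$ we have $\mathcal O(B)\subseteq\mathcal S$. Apply Theorem 3.2. ∎

**Remark 3.5 (The noise term).** Since $\mathbb E\Gamma=I$, every $M\preceq(\sigma^2d/n)I$ is $n$-hidden. Consequently
$$\rho_n(B)\ge\sum_i\min\{s_i(B)^2,\sigma^2d/n\}.\tag{8}$$

## 4 Tail Bound for an Adaptive Estimator

The estimator in Theorem 3.3 knows $BB^\top$. We now show that this knowledge is worth at most a logarithmic factor, under the following assumption.

**Assumption 4.1.** We have $d_r\le d$ and $\sigma>0$. The matrix $A$ takes known values $A^{(1)},\dots,A^{(J)}$, of ranks $k_1,\dots,k_J$, with known probabilities $p_1,\dots,p_J$. With $r=\operatorname{rank}B^\star$ and an integer $1\le L\le e^d$,
$$np_j\ge C_1L\big(rk_j+\log(2JL)\big)\qquad\text{for all }j,$$
where $C_1$ is sufficiently large.

For square multi-task learning the last condition reads $n\gtrsim Ld(r+\log(dL))$. When $\sigma=0$, one can add artificial noise of any chosen variance.

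Write $\Gamma_j=A^{(j)}A^{(j)\top}$, $n'=n/L$ and $m_j=\lfloor n'p_j/6\rfloor$. Divide the data into $3L$ batches, each with $m_j$ observations of type $j$. If this is impossible, return zero. Otherwise start from $B^{(0)}=0$. Round $t$ uses three new batches and the residuals $Y_i-\langle X_i,B^{(t-1)}\rangle$.

1. Let $\widehat w_j$ be the mean squared residual of type $j$ in the first batch. Set $H=\sum_jm_j\Gamma_j/\widehat w_j$.
2. With $j(i)$ the type of observation $i$, compute on the second batch
$$\widetilde B=B^{(t-1)}+H^{-1}\sum_i\frac{Y_i-\langle X_i,B^{(t-1)}\rangle}{\widehat w_{j(i)}}\,X_i.$$
Compute $\widetilde B'$ in the same way on the third batch.
3. Let $P_t$ project onto the right singular vectors of $H^{1/2}\widetilde B$ with singular values above $2C_0\sqrt d$, where $C_0\ge1$ is sufficiently large. Set $B^{(t)}=\widetilde B'P_t$.

**Theorem 4.2.** Let Assumption 4.1 hold, and suppose that $2^L\ge1+b^2/\sigma^2$, where $b=\max_j\|A^{(j)\top}B^\star\|_F$. Then, with probability at least $0.9$,
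$$\|B^{(L)}-B^\star\|_F^2\le C\rho_{cn/L}(B^\star).$$

Up to constants, this $b$ is the $\psi_2(\Pi)$ spikiness of Hamidi and Bayati.

For a positive vector $w\in\mathbb R^J$, define
$$\Phi(w)=\Big(\sum_jp_j\Gamma_j/w_j\Big)^{-1},\qquad v(M)=\big(\langle\Gamma_j,M\rangle\big)_{j\le J}.$$
A matrix $M$ is $n$-hidden exactly when $M\preceq\frac dn\Phi(\sigma^2+v(M))$. We also have
$$x^\top\Phi(w)x=\min\Big\{\sum_j\frac{w_j}{p_j}\|u_j\|_2^2:\ \sum_jA^{(j)}u_j=x\Big\}.$$
Hence $\Phi$ is monotone, positively homogeneous and superadditive. The choice $u_j=p_jA^{(j)\top}x$ gives
$$\Phi(w)\preceq\sum_jp_jw_j\Gamma_j.\tag{9}$$

The next lemma describes each round in terms of
$$w_{t,j}=\sigma^2+\|A^{(j)\top}(B^\star-B^{(t)})\|_F^2,\qquad M_t=B^\star(I-P_t)B^{\star\top},\qquad q_t=\operatorname{rank}P_t.$$

**Lemma 4.3.** Under Assumption 4.1, with probability at least $0.9$, the following hold for all $t\le L$:

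(a) $M_t\preceq C(d/n')\,\Phi(w_{t-1})$.

(b) $B^\star$ has at least $q_t$ singular values with $s_i^2\ge\sigma^2d/n'$. In particular, $q_t\le r$.

(c) $w_t\le\sigma^2+v(M_t)+w_{t-1}/4$, coordinatewise.

(d) $\|B^{(L)}-B^\star\|_F^2\le\operatorname{tr}M_L+C(q_L/n')\operatorname{tr}\Phi(w_{L-1})$.

*Proof.* By Chernoff's bound, the batches can be formed with probability at least $0.99$. Condition on the types and on the earlier rounds. For large $C_0$ and $C_1$, the events used for (a)–(c) below fail with total probability at most $1/(100L)$ per round.

Residuals of type $j$ are $N(0,w_{t-1,j})$. Chi-square concentration gives $\widehat w_j/w_{t-1,j}\in[1/2,2]$ for all $j$. Therefore
$$H^{-1}\preceq\frac{24}{n'}\Phi(w_{t-1}),\qquad H\preceq\frac{n'}{\sigma^2}I.\tag{10}$$

Condition on the first batch. The matrices
$$\Xi=H^{1/2}(\widetilde B-B^\star),\qquad\Xi'=H^{1/2}(\widetilde B'-B^\star)$$
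are independent. After conditioning on the events of Lemma A.3, each is sub-Gaussian in every direction with a universal constant. A net argument and $d_r\le d$ give $\|\Xi\|_{op}\le C_0\sqrt d$, except with probability $e^{-d}/1000$.

It follows that $\|H^{1/2}B^\star(I-P_t)\|_{op}\le3C_0\sqrt d$, that is, $M_t\preceq9C_0^2dH^{-1}$. By Weyl's inequality, $H^{1/2}B^\star$ has at least $q_t$ singular values above $C_0\sqrt d$. Together with (10), these facts prove (a) and (b).

Next,
$$B^\star-B^{(t)}=B^\star(I-P_t)-H^{-1/2}\Xi'P_t,$$
and the two terms have orthogonal row spaces. Since $m_j\Gamma_j/\widehat w_j\preceq H$, the matrix $A^{(j)\top}H^{-1/2}$ has squared operator norm at most $\widehat w_j/m_j$. Its rank is $k_j$. A net argument in dimension $k_jq_t$ and a union bound over $j$ give
$$\|A^{(j)\top}H^{-1/2}\Xi'P_t\|_F^2\le\frac{C\widehat w_j}{m_j}\big(rk_j+\log(2JL)\big)\le\frac{w_{t-1,j}}4.$$
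This proves (c).

Finally, the conditional mean of $\|H^{-1/2}\Xi'P_L\|_F^2$ is at most $Cq_L\operatorname{tr}H^{-1}$. Markov's inequality and (10) give (d), with an additional failure probability of $0.01$. ∎

No single $M_t$ need be hidden, because (a) involves the weights of the previous round. We show that a geometrically weighted average is hidden.

*Proof of Theorem 4.2.* Let $a_t=2^{t-L-1}$, and define
$$\overline M=\sum_{t=1}^La_tM_t,\qquad\overline w=\sum_{t=1}^La_tw_{t-1}.$$
Since $\sum_ta_t\le1$, we have $\overline M\preceq B^\star B^{\star\top}$. By (c) and $a_{t+1}=2a_t$,
$$\overline w\le2^{-L}w_0+2\sigma^2+2v(\overline M)+\overline w/2.$$
The hypothesis on $L$ gives $2^{-L}w_0\le\sigma^2$, so $\overline w\le6(\sigma^2+v(\overline M))$. By (a) and superadditivity,
$$\overline M\preceq\frac{Cd}{n'}\Phi(\overline w)\preceq\frac{6Cd}{n'}\Phi\big(\sigma^2+v(\overline M)\big).$$
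Thus $\overline M$ is $cn'$-hidden for some $c\le1$. In particular,
$$\operatorname{tr}M_L\le2\operatorname{tr}\overline M\le2\rho_{cn'}(B^\star).$$

It remains to bound the second term of (d). Since $w_{L-1}\le2\overline w$, inequality (9) gives
$$\frac{q_L}{n'}\operatorname{tr}\Phi(w_{L-1})\le\frac{12\,q_L\sigma^2d_r}{n'}+12\sum_j\frac{r\operatorname{tr}\Gamma_j}{n'}\,p_j\langle\Gamma_j,\overline M\rangle.$$
By (b) and (8), the first term is at most $12\rho_{n'}(B^\star)$. For the second, $p_j\Gamma_j\preceq I$ implies
$$r\operatorname{tr}\Gamma_j\le rk_j/p_j\le n'.$$
So the second term is at most $12\operatorname{tr}\overline M$. ∎

**Remark 4.4 (Optimality).** The bound holds uniformly over each $\mathcal O(B)$, because $\rho_n$ is monotone in $BB^\top$. By Theorem 3.2, it is optimal up to the factor $L$ in the sample size. We do not know whether this factor can be removed.

## 5 Applications to Noisy Recovery

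From now on $d_r=d$.

### 5.1 Gaussian ensembles and incoherent tasks

For Gaussian ensembles, (4) reads $\|M\|_{op}\le\frac dn(\sigma^2+\operatorname{tr}M)$. If $B$ has rank $r$, every feasible $M$ has $\operatorname{tr}M\le r\|M\|_{op}$. For $n\ge2rd$ this forces $\|M\|_{op}\le2\sigma^2d/n$, and so
$$\rho_n(B)\le\sum_i\min\{s_i(B)^2,2\sigma^2d/n\}.\tag{11}$$
Together with (8), this recovers the ideal risk of Candès and Plan (2011).

For multi-task learning, call $B$ *$\mu$-incoherent* if the projection onto its column space has diagonal entries at most $\mu r/d$. Every feasible $M$ then has $dM_{jj}\le\mu r\|M\|_{op}$. By (5), inequality (11) holds for $n\ge2\mu rd$.

Theorem 4.2 therefore gives error $O(L\sigma^2rd/n)$ once $n\gtrsim Ld(\mu r+\log(dL))$. Neither expression depends on the condition number of $B^\star$.

### 5.2 Multi-task learning under general spikiness

Let $\nu$ be a norm on $\mathbb R^d$ that is invariant under permutations and sign changes, with $\nu(1,\dots,1)=1$. Define
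$$\mathfrak N(B)=\nu\big(\sqrt d\|B_1\|_2,\dots,\sqrt d\|B_d\|_2\big),\qquad\omega(h)=\max_{\nu(x)\le1}\frac1d\sum_{j\le h}x_j^2.$$
The function $\omega$ is nondecreasing, $\omega(h)/h$ is nonincreasing, and $\omega(h)\ge h/d$.

**Theorem 5.1.** Suppose that $Cd(r+\log d)\le n\le d^2/100$ and $\sigma^2rd/n\le b^2$. With $h=\lceil rd^2/n\rceil$,
$$\mathcal R_n\{\operatorname{rank}B\le r,\ \mathfrak N(B)\le b\}\asymp\frac{\sigma^2rd}n+b^2\omega(h).$$
The upper bound is attained in polynomial time.

*Proof. Lower bound.* Let $\kappa=\lfloor d^2/(100n)\rfloor$. Choose $x$ supported on $r\kappa$ coordinates, with $\nu(x)\le b$ and $\|x\|_2^2/d=b^2\omega(r\kappa)$. Split its support into $r$ groups of size $\kappa$. Set $B_j=x_je_l^\top/\sqrt d$ for $j$ in group $l$, and let the other rows be zero.

Cauchy–Schwarz on each group gives $BB^\top\preceq\kappa\operatorname{Diag}(BB^\top)$. By (5),
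$$\rho_{100n}(B)=b^2\omega(r\kappa)\ge cb^2\omega(h).$$

For the noise term, take all rows of norm $b/\sqrt d$ and divide them evenly among $r$ orthogonal directions. This matrix has $r$ singular values with $s_i^2\ge b^2/(2r)$. By (8), its hidden energy $\rho_{100n}$ is at least $\sigma^2rd/(100n)$. Corollary 3.4 completes the lower bound.

*Upper bound.* We may assume $\sigma>0$, since adding noise of variance $b^2$ changes the claimed rate by at most a constant factor. Apply Lemma 4.3 with $L=1$.

Put $x_j=\sqrt d\|B^\star_j\|_2$, so that $\Phi(w_0)$ is diagonal with entries $\sigma^2+x_j^2$. The numbers
$$\theta_j=\frac{d\,(M_1)_{jj}}{\sigma^2+x_j^2}$$
lie in $[0,1]$. By (a) and $\operatorname{rank}M_1\le r$, they sum to at most $Crd^2/n$. Hence
$$\operatorname{tr}M_1=\frac1d\sum_j\theta_j(\sigma^2+x_j^2)\lesssim\frac{\sigma^2rd}n+b^2\omega(h).$$
The other term in (d) is at most a constant times $(rd/n)(\sigma^2+b^2\omega(d))$. It obeys the same bound, because $(h/d)\,\omega(d)\le\omega(h)$. ∎

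Write $\delta=rd/n$. The $\psi_2(\Pi)$, $\psi_1(\Pi)$ and $L^q(\Pi)$ norms of $B$ are equivalent to the $L^\infty$, $\psi_2$ and $L^q$ norms of $\sqrt d\|B_j\|_2$ for uniform $j$. This gives the following rates.

| Spikiness norm | Minimax risk |
|---|---|
| $\psi_2(\Pi)$, as in (3) | $\sigma^2\delta+b^2\delta$ |
| $\psi_1(\Pi)$ | $\sigma^2\delta+b^2\delta\log(1/\delta)$ |
| $L^q(\Pi)$, fixed $q\ge2$ | $\sigma^2\delta+b^2\delta^{1-2/q}$ |

Thus, over the class for which it was proved, (3) can be improved by the factor $\log d$ and no more, even at $\sigma=0$.

Its norm cannot be weakened either. At $r=1$ and $n=\lfloor d^2/100\rfloor$, the rate $b^2\delta$ requires $\omega(1)\lesssim1/d$. This means $\nu\gtrsim\|\cdot\|_\infty$.

### 5.3 A lower bound for trace-norm regularization

Optimality over a norm ball does not imply optimality at a given matrix.

**Theorem 5.2.** Consider multi-task learning with $8rd\le n\le d^2/1600$ and $\mathfrak N(B)=\sqrt d\max_j\|B_j\|_2$. For every $b>0$ there is a matrix $B^\star$ of rank $r$, with $\mathfrak N(B^\star)=b$, such that for every $\sigma\ge0$:

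(a) $\rho_N(B^\star)\le4\sigma^2rd/N$ for all $N\ge8rd$.

(b) With probability at least $0.99$, simultaneously for all $\lambda>0$, every solution of (2) satisfies
$$\|\widehat B-B^\star\|_F^2\ge\|B^\star\|_F^2/112\ge cb^2rd/n.$$
This remains true if the constraint in (2) has any other positive radius or is removed.

*Proof.* Let $h=\lfloor d^2/(1600n)\rfloor$ and $g=\lfloor d/(2r)\rfloor$. Then $h\le g$ and $g\ge d/(4r)$.

Let $U\in\mathbb R^{d\times r}$ have columns with disjoint supports. Each column has $h$ *heavy* entries equal to $(2h)^{-1/2}$ and $g$ *light* entries equal to $(2g)^{-1/2}$. Let $V$ have orthonormal columns $v_1,\dots,v_r$, and set
$$B^\star=sUV^\top,\qquad s^2=2hb^2/d.$$

(a) A feasible matrix has the form $M=UKU^\top$. Its principal submatrix on the light rows has operator norm $\|K\|_{op}/2$, and diagonal entries at most $\|K\|_{op}/(2g)$. Restricting (5) to these rows gives
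$$\frac{\|K\|_{op}}2\le\frac{\sigma^2d}N+\frac{\|K\|_{op}}4.$$
The claim follows from $\operatorname{tr}M\le r\|K\|_{op}$.

(b) Let $\Delta=\widehat B-B^\star$, and let $\mathcal T_j\subseteq\mathbb R^d$ be the span of the covariates of task $j$. The optimality conditions give a subgradient $W\in\partial\|\widehat B\|_*$ and numbers $\eta_j\ge0$ with
$$W_j+\eta_j\widehat B_j\in\mathcal T_j\qquad\text{for all }j.\tag{12}$$

Write $|B|=(B^\top B)^{1/2}$. Then $\|W\|_{op}\le1$ and $W|\widehat B|=\widehat B$. The inequality $\||B|-|B'|\|_F\le\sqrt2\|B-B'\|_F$ of Araki and Yamagami (1981) gives
$$s\|U-WV\|_F=\big\|B^\star-W|B^\star|\big\|_F\le(1+\sqrt2)\|\Delta\|_F.\tag{13}$$

For a heavy row $j$ of column $l$, let $\alpha_j$ be the length of the projection of $v_l$ onto $\mathcal T_j$. Call the row *good* if $\alpha_j^2\le1/(8h)$. Since $\mathbb E\alpha_j^2\le n/d^2$, a heavy row fails to be good with probability at most $1/200$. So at least $rh/2$ rows are good with probability at least $0.99$. This event depends only on the design.

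Consider a good row with $\|\Delta_j\|_2<\|B_j^\star\|_2/2$. Then
$$\langle\widehat B_j,v_l\rangle\ge\tfrac{\sqrt3}2\|\widehat B_j\|_2\ge\alpha_j\|\widehat B_j\|_2.$$
On the other hand, (12) gives
$$\langle W_j,v_l\rangle+\eta_j\langle\widehat B_j,v_l\rangle\le\alpha_j\big(1+\eta_j\|\widehat B_j\|_2\big).$$
Hence $\langle W_j,v_l\rangle\le\alpha_j\le U_{jl}/2$.

Every good row therefore contributes at least $s^2/(8h)$ to either $\|\Delta\|_F^2$ or $s^2\|U-WV\|_F^2$. By (13), $7\|\Delta\|_F^2\ge rs^2/16$. Finally, $\|B^\star\|_F^2=rs^2\ge b^2rd/(1600n)$. ∎

On these matrices, the estimator of Section 4 has error $O(L\sigma^2rd/n)$ once $n\gtrsim Ld(r+\log(dL))$. It improves on (2) by a factor of order $(b/\sigma)^2/\log(2+b/\sigma)$, however $\lambda$ is chosen.

## 6 Applications to Exact Recovery

We now take $\sigma=0$ in multi-task learning. For a subspace $\mathcal L\subseteq\mathbb R^d$, let $\operatorname{supp}\mathcal L$ be the union of the supports of its vectors. For $B\ne0$, define
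$$\chi(B)=\min_{\{0\}\ne\mathcal L\subseteq\operatorname{col}(B)}\frac{|\operatorname{supp}\mathcal L|}{\dim\mathcal L}.$$
If $B$ has rank $r$, then $1\le\chi(B)\le d/r$.

**Proposition 6.1.** Let $\sigma=0$ and $\chi=\chi(B)$.

(a) $\rho_n(B)>0$ if and only if $n\le d^2/\chi$. In particular, for $d\ge C$ and $n\le d^2/(100\chi)$, exact recovery over $\mathcal O(B)$ is impossible.

(b) If $B^\star=B$ and $n\ge C(d^2/\chi+d\log d)$, then with probability at least $0.99$, $B$ is the unique matrix of minimum rank that fits the data.

*Proof.* (a) Let $M\ne0$ be feasible, with rank $q$ and $s$ nonzero diagonal entries. Its correlation matrix on these coordinates has trace $s$ and rank $q$. By (5), it has operator norm at most $d^2/n$. Hence $\chi\le s/q\le d^2/n$.

Conversely, take a minimizer $\mathcal L$ of the smallest dimension $q$. Let $U$ be a basis matrix for $\mathcal L$, with nonzero rows $u_1,\dots,u_s$, so that $s=\chi q$.

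Let $F\subset\mathbb R^q$ be a proper nonzero subspace. By minimality, $UF^\perp$ has support larger than $\chi(q-\dim F)$. So $F$ contains fewer than $s\dim F/q$ of the $u_j$. Under this condition, Tyler's equation
$$\sum_{j\le s}\frac{u_ju_j^\top}{u_j^\top Ku_j}=\frac sqK^{-1}$$
has a solution $K\succ0$ (Kent and Tyler, 1988).

All nonzero eigenvalues of the correlation matrix of $M=\theta UKU^\top$ then equal $\chi$. Thus $M\preceq\chi\operatorname{Diag}(M)$, and $M\preceq BB^\top$ for small $\theta>0$. The impossibility statement follows from Theorem 3.2.

(b) Let $r=\operatorname{rank}B$. Since $r\le d/\chi$, Chernoff's bound shows that every task has at least $m$ observations, for some integer $m>r+d/\chi$. Condition on the task labels and keep $m$ observations per task. We count dimensions, as in Eldar et al. (2012).

Suppose that $B'$ fits the data and has its rows in an $r$-dimensional space $\mathcal V'$. Let $\mathcal V$ be the row space of $B$, and put $q=r-\dim(\mathcal V\cap\mathcal V')$. If $q=0$, then $B'=B$ almost surely, because $m\ge r$.

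Suppose that $q\ge1$. The matrix $B(I-P_{\mathcal V'})$ has rank $q$, and its columns lie in $\operatorname{col}(B)$. So at least $\chi q$ rows of $B$ lie outside $\mathcal V'$.

For each such row $j$, the covariates of task $j$ annihilate $B_j-B_j'\ne0$. They are therefore rank-deficient on the $(r+1)$-dimensional space $\mathcal V'+\operatorname{span}(B_j)$. For fixed $\mathcal V'$, this condition has codimension $m-r$. The conditions for different tasks involve different covariates, so their total codimension is at least
$$\chi q(m-r)>qd.$$

The possible spaces $\mathcal V'$ form a family of dimension at most $q(d-q)$. Hence the designs that admit such a $B'$ form a semialgebraic set of positive codimension, which has probability zero. ∎

**Implications for incoherence.** If $B$ is $\mu$-incoherent, every $\mathcal L\subseteq\operatorname{col}(B)$ satisfies $\dim\mathcal L\le|\operatorname{supp}\mathcal L|\,\mu r/d$. Thus $\chi\ge d/(\mu r)$, and $O(\mu rd+d\log d)$ observations suffice.

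Incoherence is not necessary. If every $r$ rows of $B$ are linearly independent, then $\chi=d/r$, however unequal their norms are. At the other extreme, the matrix with one exceptional row discussed by Hamidi and Bayati has $\chi=1$.

Part (b) uses rank minimization and makes no claim about running time. For incoherent matrices, Section 5.1 gives any prescribed accuracy in polynomial time, with a number of rounds logarithmic in that accuracy.

## Appendix A. Auxiliary proofs

**Lemma A.1.** Let $W=\sum_i\lambda_ig_i^2$, where the $g_i$ are independent standard normals. Suppose that $\sum_i\lambda_i=\mu>0$ and $0\le\lambda_i\le\mu/N$, with $N\ge12$. Then
$$\mathbb EW^{-2}\le2/\mu^2,\qquad\mathbb P(W\le2\mu/3)\le e^{-N/30}.$$

*Proof.* Concavity of the logarithm gives $\mathbb Ee^{-sW}\le(1+2s\mu/N)^{-N/2}$. Integrating against $s\,ds$ yields
$$\mathbb EW^{-2}\le\frac{N^2}{\mu^2(N-2)(N-4)}.$$
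The tail bound is Markov's inequality with $s=N/(4\mu)$. ∎

**Lemma A.2.** Let $q\le d$ and $0<\epsilon\le1$. Let $F_1,\dots,F_n\in\mathbb R^{q\times k}$ be i.i.d. and independent of the $Z_i$, with $\|F_i\|_F^2\le\epsilon$ and $n\mathbb EF_iF_i^\top\preceq dI$. Put $y_i=F_iZ_i/\sqrt d$ and $S=\sum_iy_i\otimes y_i$. Then
$$\mathbb E\|S-\mathbb ES\|_{op}\le C\sqrt\epsilon.$$

*Proof.* We use the following bound of Bandeira, Boedihardjo and van Handel (2023). A centered $p\times p$ matrix $W$ with jointly Gaussian entries satisfies
$$\mathbb E\|W\|_{op}\lesssim\|\mathbb EWW^\top\|_{op}^{1/2}+\|\mathbb EW^\top W\|_{op}^{1/2}+\|\operatorname{Cov}(W)\|_{op}^{1/2}\log^{3/2}(2p),\tag{14}$$
where $\operatorname{Cov}(W)$ is the covariance matrix of its entries.

Given the $F_i$, the mean of $S$ is left multiplication by $N=d^{-1}\sum_iF_iF_i^\top$. The summands of $N$ have norm at most $\epsilon/d$, and $\mathbb EN\preceq I$. The matrix Bernstein inequality gives $\mathbb E\|N-\mathbb EN\|_{op}\lesssim\sqrt\epsilon$.

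Form $y_i'$ and $S'$ from the same $F_i$ and independent copies of the $Z_i$. Let $W=\sum_iy_i\otimes y_i'$. By Gaussian rotation invariance, $S-S'$ has the law of $W+W^\top$. Jensen's inequality gives
$$\mathbb E\big\|S-\mathbb E[S\mid F]\big\|_{op}\le2\,\mathbb E\|W\|_{op}.$$

Given all $F_i$ and $y_i'$, the matrix $W$ is Gaussian, and
$$\mathbb EW^\top W\preceq\epsilon S',\qquad\|\operatorname{Cov}(W)\|_{op}\le\frac\epsilon d\|S'\|_{op},\qquad\|\mathbb EWW^\top\|_{op}=\Big\|\frac1d\sum_i\|y_i'\|_F^2F_iF_i^\top\Big\|_{op}.$$
Write $\|y_i'\|_F^2=\|F_i\|_F^2\,\xi_i$. Given $F_i$, the variable $\xi_i$ has mean $1$ and variance at most $2/d$. Since $\xi_i\le2+(\xi_i-1)^2$, the last norm has expectation at most
$$\epsilon\,\mathbb E\big(2\|N\|_{op}+2\operatorname{tr}N/d\big)\lesssim\epsilon.$$

Apply (14) with $p=qd\le d^2$, noting that $\log^{3/2}(2d^2)\lesssim\sqrt d$. The quantity $D=\mathbb E\|S-\mathbb ES\|_{op}$ then satisfies $D\lesssim\sqrt{\epsilon(1+D)}$, which proves the claim. ∎

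**Lemma A.3.** Consider round $t$ in Section 4, and write $w=w_{t-1}$. Condition on the types, the past and the first batch, and suppose that $\widehat w_j\ge w_j/2$ for all $j$. There is an event in the second batch, of probability at least $1-2\sum_je^{-cm_j}$, conditionally on which
$$\|\langle\Xi,U\rangle\|_{\psi_2}\le C\|U\|_F\qquad\text{for all }U.$$
The same holds for $\Xi'$ and the third batch.

*Proof.* Put $D_j=A^{(j)\top}(B^\star-B^{(t-1)})/\sqrt{w_j}$, so that $\|D_j\|_F\le1$. A residual of type $j$ equals $\sqrt{w_j}\,g_i$, with $g_i$ standard normal. Moreover $Z_i=g_iD_j+Z_i^\perp$, where $Z_i^\perp$ is a centered Gaussian matrix, independent of $g_i$, with covariance at most the identity.

Substitution gives $\Xi=\sum_jF_j\Psi_j$, where
$$F_j=\sqrt{\frac{m_j}{\widehat w_j}}\,H^{-1/2}A^{(j)},\qquad\Psi_j=\sqrt{\frac{w_j}{\widehat w_j}}\Big(\zeta_jD_j+\frac1{\sqrt{m_j}}\sum_ig_iZ_i^\perp\Big),\qquad\zeta_j=\frac{\sum_ig_i^2-m_j}{\sqrt{m_j}}.$$
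The sums over $i$ run over observations of type $j$. Note that $\sum_jF_jF_j^\top=I$.

Condition on the events $|\zeta_j|\le\sqrt{m_j}/2$. The $\Psi_j$ remain independent. By Bernstein's inequality, each $\zeta_j$ is now sub-Gaussian with a universal constant. Its mean has absolute value at most $Ce^{-cm_j}\le J^{-1/2}$. Given the $g_i$, the second term in the parentheses is Gaussian with covariance at most $\frac32I$.

Finally, $\sum_j\|F_j^\top U\|_F^2=\|U\|_F^2$. So the centered part of $\sum_j\langle\Psi_j,F_j^\top U\rangle$ has $\psi_2$ norm at most $C\|U\|_F$. Its mean obeys the same bound by Cauchy–Schwarz. ∎

## Appendix B. Proof of Theorem 3.3

Assume $B\ne0$, and write $BB^\top=RR^\top$, where $R$ has $q\le d$ independent columns. Members of $\mathcal O(B)$ are the matrices $RK$ with $K\in\mathbb R^{q\times d}$ and $KK^\top\preceq I$.

Let $\widehat B$ be the posterior mean of $RK$ when $K$ has i.i.d. $N(0,1/d)$ entries. Let $T$ be the trace of the posterior covariance of $RK$. It depends only on the design.

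*Step 1: a fixed point.* Suppose that $\sigma>0$, and fix a small $\epsilon>0$. The map
$$N\mapsto\left(I+\frac{\epsilon n}d\,\mathbb E\frac{R^\top\Gamma R}{\sigma^2+\langle\Gamma,RNR^\top\rangle}\right)^{-1}$$
is continuous and monotone on $0\preceq N\preceq I$. Its iterates from $I$ decrease to a fixed point $N\succ0$.

Put $M=RNR^\top\preceq BB^\top$ and $\tau^2=\sigma^2+\langle\Gamma,M\rangle$. The fixed-point equation gives
$$\frac{\epsilon n}d\,\mathbb E\frac{N^{1/2}R^\top\Gamma RN^{1/2}}{\tau^2}=I-N\preceq I.$$
So $M$ is $\epsilon n$-hidden.

*Step 2: the posterior variance.* Let $\tau_i$ be the value of $\tau$ at $A_i$. Since $\epsilon/\tau_i^2\le1/\sigma^2$, the posterior precision of $K$ is at least
$$dI+\epsilon\sum_i\tau_i^{-2}\,(R^\top X_i)\otimes(R^\top X_i).$$
The mean of this operator is left multiplication by $dN^{-1}$.

Conjugate by $(N/d)^{1/2}$ and apply Lemma A.2 with $F_i=\sqrt\epsilon\,N^{1/2}R^\top A_i/\tau_i$. For a small universal $\epsilon$, the operator is at least half its mean with probability at least $0.95$. On that event,
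$$T\le2\operatorname{tr}M\le2\rho_{\epsilon n}(B).\tag{15}$$

If $\sigma=0$, apply the argument with noise level $\eta>0$, which can only increase $T$. Along a sequence $\eta\downarrow0$, the resulting matrices $M_\eta$ converge to some $M_0\preceq BB^\top$. By Fatou's lemma, $M_0$ is $\epsilon n$-hidden at $\sigma=0$. Passing to the limit shows that $T\le2\operatorname{tr}M_0\le2\rho_{\epsilon n}(B)$ with probability at least $0.95$.

*Step 3: from the prior to the whole class.* Let $\mathcal E=\{T\le2\rho_{\epsilon n}(B)\}$. For a fixed true parameter $RK$, define
$$f(K)=\mathbb E\big[\|\widehat B-RK\|_F^2\,\mathbb I(\mathcal E)\big].$$
The prior average of $f$ is at most $2\rho_{\epsilon n}(B)$.

Since $\widehat B$ is linear in the responses, $f$ is a nonnegative quadratic form plus a constant. Rotating all $Z_i$ on the right preserves their law and the event $\mathcal E$. Hence $f(KO)=f(K)$ for every orthogonal $O$. It follows that
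$$f(K)=\langle\Lambda,KK^\top\rangle+f(0)\qquad\text{for some }\Lambda\succeq0.$$

The prior mean of $KK^\top$ is $I$. So $f(K)\le2\rho_{\epsilon n}(B)$ whenever $KK^\top\preceq I$. By Markov's inequality, the squared error exceeds $40\rho_{\epsilon n}(B)$ with probability at most $0.05+\mathbb P(\mathcal E^c)\le0.1$. ∎
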